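# Direct Relative Completeness Proofs for Semi-Competitive Differential Game Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of Butte and Platzer's theorem that the calculus of *semi-competitive differential game logic* $\mathsf{dGL}_{sc}$ is complete relative to any differentially expressive logic $L$. Their definition of differential expressiveness provides equivalences for differential equations with arbitrary goals. Under this definition, two axioms applied to $x'=0$ suffice. If the equivalences are only provided for goals in $L$, the calculus can be incomplete, as a counterexample shows. What is missing is one fixpoint rule, which the original proof lists as admissible or derivable although it is neither. With this rule, and with the conventions of differential game logic $\mathsf{dGL}$ on uniform substitution and evolution domains, completeness under the weaker hypothesis follows by a structural induction. Neither proof uses complementarization elimination or the completeness of $\mathsf{dGL}$.

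## 1 Introduction

Two cyber-physical systems that meet are seldom pure adversaries. Two cars at a crossing have different destinations, but neither wants an accident. The logic $\mathsf{dGL}_{sc}$ of Butte and Platzer [2] describes such situations by hybrid games in which each player has a goal of their own. Its main theorem [2, Thm. 3] says that every valid formula can be proved from the tautologies of any differentially expressive logic $L$.

The original proof has three stages. First, an induction over games, supported by nine auxiliary rules, is used to split each modality into two zero-sum modalities inside the calculus (*complementarization elimination*). Next, the calculus of $\mathsf{dGL}$ is simulated rule by rule. Finally, the completeness theorem of $\mathsf{dGL}$ [8] is invoked.

None of these stages is needed. Differential expressiveness asks that the modalities of differential equations be provably equivalent to formulas of $L$. The results depend on which goals these modalities may have.

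- The definition in [2] does not restrict the goals. Theorem 2 proves the main theorem, as stated there, in a few lines.
- That proof also shows how strong the unrestricted hypothesis is, so it is natural to require it only for goals in $L$. Theorem 3 proves completeness from this weaker hypothesis. It uses one of the nine auxiliary rules, $\mathrm{FP}_2$. As in $\mathsf{dGL}$, it assumes predicate symbols with uniform substitution and treats evolution domains as abbreviations.
- Proposition 1 shows that Theorem 3 is false without $\mathrm{FP}_2$. The same example refutes complementarization elimination [2, Thm. 2].

Section 2 discusses earlier work. Sections 3 and 4 recall $\mathsf{dGL}$ and $\mathsf{dGL}_{sc}$, and Section 5 relates their winning regions. Section 6 contains the calculus and both completeness proofs. The remaining proofs are in the appendix.

## 2 Related Work

Completeness relative to an oracle for an expressive assertion language goes back to Cook [4]. For games, Parikh [6] introduced a propositional logic, which Platzer [8] extended to the hybrid games of $\mathsf{dGL}$. Platzer's relative completeness proof [8, Thm. 4.5] treats repetition by naming an arbitrary pre-fixpoint with a fresh predicate symbol and then substituting for that symbol. Lemma 3 below is this idea of his, stated for a general fixpoint. Unlike his induction, the one given here needs no special well-founded order on formulas.

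Abou El Wafa and Platzer [1] obtain relative completeness by showing that formulas are provably equivalent to formulas of a fragment. Theorem 3 is organized in the same way, but needs no translation to the $\mu$-calculus. Interpreting repetition by more than the reflexive transitive closure is familiar from the nonstandard models of dynamic logic [5]. Proposition 1 does this for the cooperative part of a game only.

The closest work is that of Butte and Platzer [2]. The logic, the calculus, the rule $\mathrm{FP}_2$, the soundness theorem and the statements of Lemmas 1 and 2 are theirs. Everything needed from these results is proved again here. Their later three-player logic [3] is also shown relatively complete by a reduction to $\mathsf{dGL}$, whereas the derivations below stay in $\mathsf{dGL}_{sc}$.

## 3 Preliminaries

Hybrid games between the players *Angel* and *Demon* are generated by

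$$\alpha,\beta ::= x:=e \mid x'=f(x)\,\&\,H \mid ?R \mid \alpha\cup\beta \mid \alpha;\beta \mid \alpha^d \mid \alpha^*$$

with terms $e,f(x)$ and formulas $H,R$. Differential equations may be vectorial, and $x'=f(x)$ has no domain constraint. A state maps variables to reals. The set of states is $\mathcal S$, and $[\![P]\!]$ is the set of states where $P$ is true.

The first three games are *atomic*, and each has a transition relation $\rho_\alpha$. An assignment sets $x$ to the value of $e$. A continuous game follows the differential equation for any duration $r\ge0$ throughout which $H$ holds. A test is the identity on $[\![R]\!]$.

Write $\mu Z.\Gamma(Z)$ for the intersection of all $Z\subseteq\mathcal S$ with $\Gamma(Z)\subseteq Z$, and $\nu Z.\Gamma(Z)$ for the union of all $Z$ with $Z\subseteq\Gamma(Z)$.

**Definition 1 ($\mathsf{dGL}$ Semantics [8]).** For atomic $\alpha$, Angel's winning region $\varsigma_\alpha(X)$ consists of the states with a $\rho_\alpha$-successor in $X$. Further,

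$$\begin{aligned}
\varsigma_{\alpha\cup\beta}(X)&=\varsigma_\alpha(X)\cup\varsigma_\beta(X), &\varsigma_{\alpha;\beta}(X)&=\varsigma_\alpha(\varsigma_\beta(X)),\\
\varsigma_{\alpha^d}(X)&=\delta_\alpha(X), &\varsigma_{\alpha^*}(X)&=\mu Z.\,\big(X\cup\varsigma_\alpha(Z)\big),
\end{aligned}$$

where $\delta_\alpha(Y)=\varsigma_\alpha(Y^{\mathbf C})^{\mathbf C}$ is Demon's winning region.

Both regions are monotone in the goal, and $\delta_{\alpha^*}(Y)=\nu Z.\,(Y\cap\delta_\alpha(Z))$. The only other facts used about $\mathsf{dGL}$ are that truth depends only on the free variables, and that renaming and admissible substitution are sound [8, 9].

## 4 Semi-Competitive Differential Game Logic

### 4.1 Syntax

**Definition 2 ($\mathsf{dGL}_{sc}$ Syntax [2]).** Formulas are generated by

$$P,Q ::= e\ge\tilde e \mid \neg P \mid P\land Q \mid \forall x\,P \mid \exists x\,P \mid \langle\alpha\rangle(P,Q) \mid [\alpha](P,Q).$$

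In both modalities, $P$ is Angel's goal and $Q$ is Demon's. The diamond says that Angel can win, and the box says that Demon can win.

**Notation 1.** $\langle\alpha\rangle P$ stands for $\langle\alpha\rangle(P,\neg P)$, and $[\alpha]Q$ stands for $[\alpha](\neg Q,Q)$.

### 4.2 Semantics

**Definition 3 ($\mathsf{dGL}_{sc}$ Semantics [2]).** The first-order operators have their usual meaning. The formulas $\langle\alpha\rangle(P,Q)$ and $[\alpha](P,Q)$ are true in $\varsigma_\alpha([\![P]\!],[\![Q]\!])$ and $\delta_\alpha([\![P]\!],[\![Q]\!])$, respectively. For atomic $\alpha$,

$$\varsigma_\alpha(X,Y)=\varsigma_\alpha(X),\qquad \delta_\alpha(X,Y)=\delta_\alpha(Y)\cup\varsigma_\alpha(X\cap Y).$$

For compound games, where omitted arguments are $(X,Y)$,

$$\begin{aligned}
\varsigma_{\alpha\cup\beta}&=\varsigma_\alpha\cup\varsigma_\beta, &
\delta_{\alpha\cup\beta}&=(\delta_\alpha\cap\delta_\beta)\cup(\delta_\alpha\cap\varsigma_\alpha)\cup(\delta_\beta\cap\varsigma_\beta),\\
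\varsigma_{\alpha;\beta}&=\varsigma_\alpha(\varsigma_\beta,\delta_\beta), &
\delta_{\alpha;\beta}&=\delta_\alpha(\varsigma_\beta,\delta_\beta),\\
\varsigma_{\alpha^d}&=\delta_\alpha(Y,X), &
\delta_{\alpha^d}&=\varsigma_\alpha(Y,X),\\
\varsigma_{\alpha^*}&=C\cup\mu Z.\big(X\cup\varsigma_\alpha(Z,Z^{\mathbf C})\big), &
\delta_{\alpha^*}&=C\cup\nu Z.\big(Y\cap\delta_\alpha(Z^{\mathbf C},Z)\big),
\end{aligned}$$

with $C=\mu Z.\big((X\cap Y)\cup(\varsigma_\alpha(Z,Z)\cap\delta_\alpha(Z,Z))\big)$.

For assignments and tests, $\varsigma_\alpha(X\cap Y)\subseteq\delta_\alpha(Y)$, so this term is not written in [2].

## 5 $\mathsf{dGL}_{sc}$ Properties and Relation to Zero-sum $\mathsf{dGL}$

The facts in this section serve the soundness proof and the results on goals in $L$. Theorem 2 does not depend on them.

To describe what the players can reach together, extend the transition relation to all games:

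$$\rho_{\alpha\cup\beta}=\rho_\alpha\cup\rho_\beta,\qquad \rho_{\alpha;\beta}=\rho_\alpha;\rho_\beta,\qquad \rho_{\alpha^d}=\rho_\alpha,\qquad \rho_{\alpha^*}=(\rho_\alpha)^*.$$

On relations, the semicolon is composition from left to right and the star is reflexive transitive closure. Let $\kappa_\alpha(Z)$ be the set of states with a $\rho_\alpha$-successor in $Z$. Then $\kappa_\alpha$ is monotone, $\kappa_\alpha(\emptyset)=\emptyset$, and

$$\kappa_{\alpha^*}(Z)=Z\cup\kappa_\alpha(\kappa_{\alpha^*}(Z)).\tag{1}$$

Moreover, $\kappa_{\alpha^*}(Z)=\mu W.\,(Z\cup\kappa_\alpha(W))$. Hence $\kappa_\alpha(Z)=\varsigma_{\alpha^{-d}}(Z)$, where $\alpha^{-d}$ is $\alpha$ with its dual operators erased.

If each player has a winning strategy against an adversary, the two strategies together reach both goals.

**Lemma 1 (Joint Play).** $\varsigma_\alpha(X)\cap\delta_\alpha(Y)\subseteq\kappa_\alpha(X\cap Y)$.

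As a result, a player wins either alone or together with the other player.

**Lemma 2 (Decomposition).**

$$\varsigma_\alpha(X,Y)=\varsigma_\alpha(X)\cup\kappa_\alpha(X\cap Y),\qquad \delta_\alpha(X,Y)=\delta_\alpha(Y)\cup\kappa_\alpha(X\cap Y).\tag{2}$$

*In particular,*

$$\varsigma_\alpha(X,Y)\cap\delta_\alpha(X,Y)=\kappa_\alpha(X\cap Y),\tag{3}$$

$$\varsigma_\alpha(X,Y)=\varsigma_\alpha(X)\ \text{ and }\ \delta_\alpha(X,Y)=\delta_\alpha(Y)\quad\text{if } X\cap Y=\emptyset.\tag{4}$$

Both lemmas are proved in the appendix.

## 6 Proof Calculus

The $\mathsf{dGL}_{sc}$ calculus consists of the rules of first-order logic and those in Fig. 1. Axiom $[^d]$ is not printed in the corresponding figure of [2], but it occurs in the example and the soundness proof there.

$$\begin{array}{ll}
\langle:=\rangle & \langle x:=e\rangle(p(x),q(x))\leftrightarrow p(e)\\
{[:=]} & [x:=e](p(x),q(x))\leftrightarrow q(e)\\
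\langle'\rangle & \langle x'=f(x)\rangle(P,Q)\leftrightarrow\exists t{\ge}0\,\langle x:=y(t)\rangle(P,Q)\\
{[']} & [x'=f(x)](P,Q)\leftrightarrow\forall t{\ge}0\,[x:=y(t)](P,Q)\lor\exists t{\ge}0\,\langle x:=y(t)\rangle(P\land Q,Q)\\
\langle?\rangle & \langle ?R\rangle(P,Q)\leftrightarrow R\land P\\
{[?]} & [?R](P,Q)\leftrightarrow\neg R\lor Q\\
\langle\cup\rangle & \langle\alpha\cup\beta\rangle(P,Q)\leftrightarrow\langle\alpha\rangle(P,Q)\lor\langle\beta\rangle(P,Q)\\
{[\cup]} & [\alpha\cup\beta](P,Q)\leftrightarrow\big([\alpha](P,Q)\land[\beta](P,Q)\big)\\
&\qquad\lor\big([\alpha](P,Q)\land\langle\alpha\rangle(P,Q)\big)\lor\big([\beta](P,Q)\land\langle\beta\rangle(P,Q)\big)\\
\langle;\rangle & \langle\alpha;\beta\rangle(P,Q)\leftrightarrow\langle\alpha\rangle\big(\langle\beta\rangle(P,Q),[\beta](P,Q)\big)\\
{[;]} & [\alpha;\beta](P,Q)\leftrightarrow[\alpha]\big(\langle\beta\rangle(P,Q),[\beta](P,Q)\big)\\
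\langle^d\rangle & \langle\alpha^d\rangle(P,Q)\leftrightarrow[\alpha](Q,P)\\
{[^d]} & [\alpha^d](P,Q)\leftrightarrow\langle\alpha\rangle(Q,P)\\
\langle^*\rangle & \langle\alpha^*\rangle(P,Q)\leftrightarrow P\lor\langle\alpha;\alpha^*\rangle(P,Q)\\
{[^*]} & [\alpha^*](P,Q)\leftrightarrow(P\land Q)\lor\big(\langle\alpha;\alpha^*\rangle(P,Q)\land[\alpha;\alpha^*](P,Q)\big)\lor\big(Q\land[\alpha;\alpha^*]Q\big)\\
\mathrm{det} & \neg\langle\alpha\rangle P\leftrightarrow[\alpha]\neg P\\[6pt]
\mathrm{M} & \dfrac{P_1\to P_2\qquad Q_1\to Q_2}{\langle\alpha\rangle(P_1,Q_1)\to\langle\alpha\rangle(P_2,Q_2)}\\[12pt]
\mathrm{M}_2 & \dfrac{P_1\to P_2\qquad P_1\land Q_1\to\bot}{\langle\alpha\rangle(P_1,Q_1)\to\langle\alpha\rangle(P_2,Q_2)}\\[12pt]
\mathrm{FP} & \dfrac{P\lor\langle\alpha\rangle R_1\to R_1\qquad (P\land Q)\lor\big(\langle\alpha\rangle(R_2,R_2)\land[\alpha](R_2,R_2)\big)\to R_2}{\langle\alpha^*\rangle(P,Q)\to R_1\lor R_2}
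\end{array}$$

**Fig. 1.** The calculus of [2]. In $\langle'\rangle$ and $[']$, the variable $t$ is fresh and $y$ solves the differential equation with $y(0)=x$.

By $\langle^d\rangle$, the rules M and $\mathrm M_2$ also apply to boxes, with the roles of the goals exchanged. The following auxiliary rule from the proof of [2, Thm. 2] is not part of the calculus:

$$\mathrm{FP}_2\quad\frac{(P\land Q)\lor\big(\langle\alpha\rangle(R,R)\land[\alpha](R,R)\big)\to R}{\langle\alpha^*\rangle(P,Q)\land[\alpha^*](P,Q)\to R}$$

**Theorem 1 (Soundness).** *The $\mathsf{dGL}_{sc}$ calculus is sound, and so is $\mathrm{FP}_2$.*

The proof is in the appendix.

Now let $L$ be a logic closed under first-order logic, so that it contains the atomic formulas and is closed under connectives and quantifiers. Write $\vdash_L\phi$ if $\phi$ is provable from valid formulas of $L$. If $L$ is not a fragment of $\mathsf{dGL}_{sc}$, keep those of its formulas that are equivalent to a $\mathsf{dGL}_{sc}$ formula and admit them as further atoms.

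**Definition 4 (Expressiveness [2]).** $L$ is *expressive* if each formula $\phi$ has an equivalent $\phi^\flat$ in $L$. It is *differentially expressive* if, in addition, all equivalences

$$\langle x'=\theta\rangle(P,Q)\leftrightarrow\big(\langle x'=\theta\rangle(P,Q)\big)^\flat,\qquad [x'=\theta](P,Q)\leftrightarrow\big([x'=\theta](P,Q)\big)^\flat\tag{5}$$

are provable. The calculus is *complete relative to* $L$ if $\vdash_L\phi$ for every valid $\phi$.

The proofs of (5) are allowed to use tautologies of $L$, which only weakens the hypothesis. The main theorem now follows because every formula is provably equivalent to a modality of a differential equation that changes nothing.

**Theorem 2 (Completeness).** *The $\mathsf{dGL}_{sc}$ calculus is complete relative to every logic $L$ that is differentially expressive in the sense of Definition 4.*

*Proof.* Let $\phi$ be valid, let $x,t$ be distinct variables not occurring in $\phi$, and put $\psi\equiv\langle x'=0\rangle(\phi,\phi)$. The game $x'=0$ leaves the state unchanged, so $\psi$ is valid. Hence $\psi^\flat$ is a tautology of $L$, and (5) gives $\vdash_L\psi$. Axiom $\langle'\rangle$ with the solution $y(t)=x$ gives $\vdash_L\exists t{\ge}0\,\langle x:=x\rangle(\phi,\phi)$. Axiom $\langle:=\rangle$ turns this into $\vdash_L\exists t{\ge}0\,\phi$. As $t$ does not occur in $\phi$, it follows that $\vdash_L\phi$. ∎

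Conversely, relative completeness makes the valid formulas (5) provable. For expressive $L$, the hypothesis of Theorem 2 is therefore equivalent to its conclusion. This motivates a weaker hypothesis, which leaves the decomposition of games to the calculus.

**Definition 5 (Weak Differential Expressiveness).** An expressive logic $L$ is *weakly differentially expressive* if the equivalences (5) are provable for all $P,Q\in L$.

For this notion, two conventions are adopted from $\mathsf{dGL}$. Both belong to the setting of the completeness theorem in [8], on which the proof in [2] relies.

1. *Predicate symbols.* Atomic formulas include uninterpreted predicate symbols applied to terms, validity refers to all their interpretations, and the first-order rules include uniform substitution US. Only one case of US is used. Suppose that $p$ occurs in a proved formula only as $p(\bar z)$, for a fixed tuple $\bar z$ of distinct variables that includes all variables of $R$. Then $p(\bar z)$ may be replaced by $R$ throughout.
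2. *Evolution domains.* Domain constraints, which occur neither in Fig. 1 nor in (5), are abbreviations. Following the construction in [7], $x'=f(x)\,\&\,H$ stands for
$$c:=0;\ \{x'=f(x),c'=1\};\ ?[x'=-f(x),c'=-1](c\ge0\to H)$$
with a fresh clock $c$. The test checks $H$ backwards along the evolution. By Lemma 2, this preserves the winning regions for goals that do not mention $c$.

**Theorem 3 (Completeness for Goals in $L$).** *Under these two conventions, the $\mathsf{dGL}_{sc}$ calculus with $\mathrm{FP}_2$ is complete relative to every weakly differentially expressive logic $L$.*

For the proof, let $\vdash$ denote provability from tautologies of $L$ in the calculus with $\mathrm{FP}_2$. Call $\phi$ *reducible* if $\vdash\phi\leftrightarrow F$ for some $F\in L$. The reducible formulas include $L$ and are closed under connectives, quantifiers and provable equivalence. *Every valid reducible formula is provable*, since its $F$ is valid by soundness. So it suffices to show that all formulas are reducible. The next lemma handles both the competitive and the cooperative fixpoint of a repetition.

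**Lemma 3 (Reducible Fixpoints).** *Let $\Phi(\cdot)$ be a formula context and $\Gamma$ the operator it denotes, so that $[\![\Phi(R)]\!]=\Gamma([\![R]\!])$. A formula $N$ is reducible if*

- *(i) in every interpretation, $[\![N]\!]$ is the least $Z$ with $\Gamma(Z)\subseteq Z$,*
- *(ii) $\Phi(R)$ is reducible whenever $R$ is,*
- *(iii) $\vdash\Phi(N)\to N$, and*
- *(iv) $\vdash\Phi(R)\to R$ implies $\vdash N\to R$, for every $R$.*

*Proof.* Let $F\equiv N^\flat$. The formula $\Phi(F)\to F$ is valid by (i) and reducible by (ii), hence provable. By (iv), $\vdash N\to F$.

For the converse, let $\bar z$ list the variables of $\Phi$ and $N$, let $p$ be a fresh predicate symbol, and consider

$$\forall\bar z\,\big(\Phi(p(\bar z))\to p(\bar z)\big)\ \to\ \big(F\to p(\bar z)\big).$$

The antecedent has no free variables and says that $\Gamma([\![p(\bar z)]\!])\subseteq[\![p(\bar z)]\!]$. So the formula is valid by (i). It is reducible by (ii), hence provable. Replace $p(\bar z)$ by $N$ using US. The antecedent then follows from (iii) by generalization, which leaves $\vdash F\to N$. ∎

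*Proof of Theorem 3.* Two claims are shown by simultaneous structural induction on formulas and games:

- Every formula is reducible.
- For every game $\alpha$, both $\langle\alpha\rangle(P,Q)$ and $[\alpha](P,Q)$ are reducible *for all reducible* $P,Q$.

For formulas, each case follows from the closure properties above or from the claim for games. For games, fix reducible $P,Q$.

1. *Assignment.* Let $\bar z$ list $x$ and the variables of $P,Q$, and let $p,q$ and the variable $u$ be fresh. Axiom $\langle:=\rangle$ and first-order logic prove
$$\langle x:=e\rangle(p(\bar z),q(\bar z))\leftrightarrow\exists u\,\big(u=e\land\exists x\,(x=u\land p(\bar z))\big).$$
Substituting $P$ and $Q$ by US makes the right-hand side reducible. The box is treated in the same way, using $[:=]$ and $q$.

2. *Differential equation.* Rule M replaces $P,Q$ by provably equivalent formulas of $L$. Then (5) applies.

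3. *Test, choice, dual and sequence.* The right-hand sides of the respective axioms are reducible by the induction hypothesis. For $\alpha;\beta$, it is applied first to $\beta$ and then to $\alpha$.

4. *Repetition.* Put $A\equiv\langle\alpha^*\rangle(P,Q)$ and $D\equiv[\alpha^*](P,Q)$. The axioms for repetition and sequence give
$$\vdash A\leftrightarrow P\lor\langle\alpha\rangle(A,D),\tag{6}$$
$$\vdash D\leftrightarrow(P\land Q)\lor\big(\langle\alpha\rangle(A,D)\land[\alpha](A,D)\big)\lor\big(Q\land[\alpha;\alpha^*]Q\big).\tag{7}$$
Lemma 3 is now applied twice. Each time, (ii) holds by the induction hypothesis for $\alpha$.

   *Competition.* Take $N\equiv\langle\alpha^*\rangle P$ and $\Phi(R)\equiv P\lor\langle\alpha\rangle R$. Condition (i) holds by (4). For (iii), rule $\mathrm M_2$ proves $\langle\alpha\rangle N\to\langle\alpha\rangle(N,[\alpha^*](P,\neg P))$, and (6) applies with $\neg P$ for $Q$. For (iv), use FP with $\neg P$ for $Q$, with $R_1\equiv R$ and $R_2\equiv\bot$. Its second premise is valid by (3) and reducible by the induction hypothesis, hence provable. Thus $\langle\alpha^*\rangle P$ is reducible for every reducible $P$. So is $[\alpha^*]Q$, which is provably equivalent to $\neg\langle\alpha^*\rangle\neg Q$ by det and M.

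   *Cooperation.* Take $N\equiv A\land D$ and $\Phi(R)\equiv(P\land Q)\lor(\langle\alpha\rangle(R,R)\land[\alpha](R,R))$. By (3), $[\![N]\!]=\kappa_{\alpha^*}([\![P\land Q]\!])$ and $\Gamma(Z)=[\![P\land Q]\!]\cup\kappa_\alpha(Z)$, which gives (i). For (iii), rule M weakens the goals $(N,N)$ to $(A,D)$, and (6) and (7) apply. Condition (iv) is $\mathrm{FP}_2$. Thus $A\land D$ is reducible.

   It remains to show
$$\vdash A\leftrightarrow\langle\alpha^*\rangle P\lor(A\land D)\qquad\text{and}\qquad\vdash D\leftrightarrow[\alpha^*]Q\lor(A\land D),$$
because both right-hand sides are reducible. From right to left, both follow by $\mathrm M_2$. From left to right, the first is FP with $R_1\equiv\langle\alpha^*\rangle P$ and $R_2\equiv A\land D$, whose premises are the two conditions (iii) just proved. For the second, consider the disjuncts of (7). The first two imply $A$ by (6). The third implies $[\alpha^*]Q$, by (7) with $\neg Q$ for $P$. ∎

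Rule $\mathrm{FP}_2$ was used only once, but it cannot be dropped. Rule FP bounds only Angel's winning region. Where she wins a repetition on her own anyway, it does not force cooperation to reach the common goal in finitely many rounds.

**Proposition 1 (Necessity of $\mathrm{FP}_2$).** *Let $\gamma\equiv(x:=x)\cup(?\bot)^d$. With or without the two conventions, there is a weakly differentially expressive logic $L_0$ such that the valid formula*

$$[\gamma^*](x=0,\,x=0)\to x=0$$

*is not provable from tautologies of $L_0$ in the $\mathsf{dGL}_{sc}$ calculus. Moreover, neither $\mathrm{FP}_2$ nor the complementarization axiom $[\alpha](P,Q)\leftrightarrow\langle\alpha^{-d}\rangle(P\land Q)\lor[\alpha]Q$ of [2, Thm. 2] is admissible in that calculus.*

The proof is in the appendix.

## 7 Conclusion

With differential expressiveness as defined in [2], relative completeness of $\mathsf{dGL}_{sc}$ follows from the solution axiom and the assignment axiom. If that hypothesis is restricted to goals in $L$, the original calculus can be incomplete. Under the conventions of $\mathsf{dGL}$, adding $\mathrm{FP}_2$ restores completeness, by a structural induction that applies one fixpoint lemma twice.

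Future work could examine whether this induction also shortens the completeness proof for three players [3], where each coalition contributes a fixpoint of its own.

## References

1. Abou El Wafa, N., Platzer, A.: First-order game logic and modal $\mu$-calculus. arXiv:2201.10012 (2022)
2. Butte, J., Platzer, A.: Semi-competitive differential game logic. arXiv:2505.14688 (2025)
3. Butte, J., Platzer, A.: Three-player differential game logic. arXiv:2607.22359 (2026)
4. Cook, S.A.: Soundness and completeness of an axiom system for program verification. SIAM J. Comput. 7(1), 70–90 (1978)
5. Harel, D., Kozen, D., Tiuryn, J.: Dynamic Logic. MIT Press (2000)
6. Parikh, R.: The logic of games and its applications. Annals of Discrete Mathematics 24 (1985)
7. Platzer, A.: The complete proof theory of hybrid systems. In: LICS. IEEE (2012)
8. Platzer, A.: Differential game logic. ACM Trans. Comput. Log. 17(1) (2015). arXiv:1408.1980
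9. Platzer, A.: Uniform substitution for differential game logic. In: IJCAR. LNCS 10900, pp. 211–227. Springer (2018)

## A Appendix

**Proof of Lemma 1.** Use induction on $\alpha$, for all $X,Y$.

1. For an atomic game, some successor lies in $X$ and all successors lie in $Y$, so some successor lies in $X\cap Y$.
2. For a choice, Angel wins one branch and Demon wins both. Apply the hypothesis to that branch.
3. For a sequence, the hypotheses for $\alpha$ and $\beta$ give
$$\varsigma_\alpha(\varsigma_\beta(X))\cap\delta_\alpha(\delta_\beta(Y))\subseteq\kappa_\alpha\big(\varsigma_\beta(X)\cap\delta_\beta(Y)\big)\subseteq\kappa_\alpha(\kappa_\beta(X\cap Y)).$$
4. For a dual, exchange $X$ and $Y$.
5. For a repetition, put $W=\delta_{\alpha^*}(Y)$, $K=\kappa_{\alpha^*}(X\cap Y)$ and $I=W^{\mathbf C}\cup K$. Since $W\subseteq Y\cap\delta_\alpha(W)$, equation (1) and the hypothesis give
$$X\cap W\subseteq K\qquad\text{and}\qquad\varsigma_\alpha(I)\cap W\subseteq\kappa_\alpha(I\cap W)\subseteq\kappa_\alpha(K)\subseteq K.$$
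So $X\cup\varsigma_\alpha(I)\subseteq I$. Therefore $\varsigma_{\alpha^*}(X)\subseteq I$, which is the claim. ∎

**Proof of Lemma 2.** Write $a_\alpha(X,Y)$ and $d_\alpha(X,Y)$ for the right-hand sides of (2). They satisfy (3) by Lemma 1, and (4) because $\kappa_\alpha(\emptyset)=\emptyset$. It suffices to check that they obey the recursion of Definition 3. Abbreviate $K_\alpha=\kappa_\alpha(X\cap Y)$.

1. The clauses for atomic games, for duals and for Angel's region in a choice hold by definition.
2. By (3), the clause for Demon's region in a choice evaluates to
$$(d_\alpha\cap d_\beta)\cup K_\alpha\cup K_\beta=(\delta_\alpha(Y)\cap\delta_\beta(Y))\cup K_\alpha\cup K_\beta=d_{\alpha\cup\beta}.$$
3. For a sequence, note first that Lemma 1 gives, for all sets $U,K$,
$$\begin{aligned}\varsigma_\alpha(U\cup K)\setminus\varsigma_\alpha(U)&=\varsigma_\alpha(U\cup K)\cap\delta_\alpha(U^{\mathbf C})\subseteq\kappa_\alpha(K),\\ \delta_\alpha(U\cup K)\setminus\delta_\alpha(U)&=\delta_\alpha(U\cup K)\cap\varsigma_\alpha(U^{\mathbf C})\subseteq\kappa_\alpha(K).\end{aligned}$$
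By (3) and the first inclusion,
$$a_\alpha(a_\beta,d_\beta)=\varsigma_\alpha(\varsigma_\beta(X)\cup K_\beta)\cup\kappa_\alpha(K_\beta)=\varsigma_\alpha(\varsigma_\beta(X))\cup\kappa_\alpha(K_\beta)=a_{\alpha;\beta}.$$
The second inclusion gives $d_\alpha(a_\beta,d_\beta)=d_{\alpha;\beta}$ in the same way.
4. For a repetition, (4) identifies the two competitive fixpoints with $\varsigma_{\alpha^*}(X)$ and $\delta_{\alpha^*}(Y)$. By (3), $C=\mu Z.\,((X\cap Y)\cup\kappa_\alpha(Z))=K_{\alpha^*}$. ∎

**Proof of Theorem 1.** By (2), every formula has the meaning of a $\mathsf{dGL}$ formula, under a translation that commutes with connectives, quantifiers, renaming and admissible substitution. This justifies the first-order rules, US and the assignment axioms.

The axioms for tests, choices, sequences and duals restate the clauses checked in cases 1–3 of the preceding proof. So do $\langle'\rangle$ and $[']$, by uniqueness of solutions. Rule M follows from (2) and monotonicity. Rule $\mathrm M_2$ follows from (4), monotonicity and (2). Axiom det follows from (4).

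For repetition, let $X=[\![P]\!]$, $Y=[\![Q]\!]$ and $K=\kappa_{\alpha;\alpha^*}(X\cap Y)$. Unfolding (2) once, using (1), gives

$$\varsigma_{\alpha^*}(X,Y)=X\cup\varsigma_{\alpha;\alpha^*}(X)\cup K,\qquad \delta_{\alpha^*}(X,Y)=(X\cap Y)\cup K\cup\big(Y\cap\delta_{\alpha;\alpha^*}(Y)\big).$$

By (2)–(4), these are $\langle^*\rangle$ and $[^*]$.

By (4), the first premise of FP implies $\varsigma_{\alpha^*}(X)\subseteq[\![R_1]\!]$. By (3), the second says that $(X\cap Y)\cup\kappa_\alpha([\![R_2]\!])\subseteq[\![R_2]\!]$. So $R_2$ holds wherever $X\cap Y$ is reachable in finitely many $\rho_\alpha$-steps, that is, on $\kappa_{\alpha^*}(X\cap Y)$. Now FP follows from (2). The same argument with (3) gives $\mathrm{FP}_2$. ∎

**Proof of Proposition 1.** The proof constructs a second semantics that validates the calculus and the tautologies of $L_0$, but not the given formula.

*The modified semantics.* Let $\bar y$ be the variables that $\alpha$ assigns or evolves, not counting games inside its formulas. Write $\omega\sim_\alpha\omega'$ if the two states agree outside $\bar y$. Call a class of $\sim_\alpha$ *exceptional* if each of its states lies in $\varsigma_\alpha(\emptyset)$ and has a $\rho_\alpha$-successor. Let $T_\alpha$ relate any two states of the same exceptional class. Change the clause for repetition to

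$$\rho_{\alpha^*}=(\rho_\alpha)^*\cup T_\alpha.$$

Keep Definition 1 and the other clauses for $\rho$, and interpret the modalities by (2). This is a simultaneous recursion on formulas and games.

*The calculus remains sound.* By induction, $\rho_\alpha\subseteq{\sim_\alpha}$. States of exceptional classes have successors, so $\rho_\alpha;T_\alpha=T_\alpha$, and (1) still holds. Equation (1) is the only property of $\rho_{\alpha^*}$ used in Lemma 1, in (3) and (4), in cases 1–3 of Lemma 2, and in the soundness arguments for the modal axioms, M and $\mathrm M_2$. These arguments therefore carry over.

For FP, the states added to $\kappa_{\alpha^*}(X\cap Y)$ by $T_\alpha$ lie in $\varsigma_\alpha(\emptyset)\subseteq\varsigma_{\alpha^*}(X)\subseteq[\![R_1]\!]$. So FP remains sound too.

The rules involving substitution are again justified by a translation into $\mathsf{dGL}$. Define $\alpha^\sharp$ like $\alpha^{-d}$, except that

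$$(\alpha^*)^\sharp\equiv(\alpha^\sharp)^*\cup\big(?\forall\bar y\,(\langle\alpha\rangle\bot\land\langle\alpha^\sharp\rangle\top);\ \bar y:=*\big),$$

where $\bar y:=*$ assigns arbitrary values and the formulas inside $\alpha$ are translated recursively. The transition relation of $\alpha^\sharp$ is the modified $\rho_\alpha$. The new branch adds no free variables and binds only variables that the repetition already binds. Hence the translation given by (2) still commutes with renaming and admissible substitution.

*The oracle.* Let $L_0$ be the least set of formulas that contains the atomic formulas and is closed under

- connectives and quantifiers,
- forming $\langle\alpha\rangle F$, where all formulas inside $\alpha$ belong to $L_0$, and
- forming $\langle x'=\theta\rangle(F,G)$ and $[x'=\theta](F,G)$.

It is expressive by Lemma 2, because $\kappa_\alpha(Z)=\varsigma_{\alpha^{-d}}(Z)$ in the original semantics. Choose $F^\flat\equiv F$ for $F\in L_0$. Then (5) is trivial for goals in $L_0$, so $L_0$ is weakly differentially expressive. By (4) and induction, formulas of $L_0$ have the same meaning in both semantics. Consequently, everything provable from tautologies of $L_0$ is valid in the modified semantics.

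*The example.* Let $E\equiv(x=0)$. In both semantics, $\rho_\gamma$ is the identity and $\varsigma_\gamma(\emptyset)=\mathcal S$. Hence $\varsigma_{\gamma^*}(X)=\mathcal S$ and $\delta_{\gamma^*}(Y)=\emptyset$ for all $X,Y$. By (2), $\langle\gamma^*\rangle(E,E)$ is true everywhere, and $[\gamma^*](E,E)$ is true exactly in $\kappa_{\gamma^*}([\![E]\!])$.

In the original semantics, this set is $[\![E]\!]$, so $[\gamma^*](E,E)\to E$ is valid. In the modified semantics, every class of $\sim_\gamma$ is exceptional and contains a state with $x=0$, so the set is $\mathcal S$. The formula then fails where $x=1$ and is unprovable.

The complementarization axiom for $\gamma^*$ with goals $(E,E)$ fails in the same states, because its right-hand side is equivalent to $E$ in both semantics. It is therefore unprovable, and so not admissible.

Finally, the conclusion of $\mathrm{FP}_2$ for $\gamma$ with $P\equiv Q\equiv R\equiv E$ also fails in these states. Its premise is provable, since $[\cup]$, $[:=]$, $[^d]$ and $\langle?\rangle$ give $[\gamma](E,E)\to E\lor(\bot\land E)$. So $\mathrm{FP}_2$ is not admissible either. ∎
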